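\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How to Cut a Cake Fairly \\ Without Separating Households}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
If players may be sorted freely into $m$ groups of given sizes, then $m-1$ cuts suffice to divide a cake among the groups without envy.
Suppose instead that $n$ players with additive valuations form $q$ households that may not be separated, and that each group is to contain a given number of households.
We show that the worst-case number of cuts is at least $(n-q+1)(m-1)$ and less than twice this number.
When the given numbers differ by at most one, the lower bound is exact if $m$ is a prime power, and is tight up to a factor of $1+O((\log m)/m)$ for every $m$.
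This includes the case of $m$ groups fixed in advance, where the known bounds were a factor of $m-1$ apart.
\end{abstract}

\section{Introduction.}

A hiking club owns a lodge with ten rooms, and 60 households would each like to use a room during the coming year.
The secretary has to arrange the households into six groups of ten and share out the year among the groups.
The members disagree about which seasons are best, and the secretary wants a schedule that is \emph{envy-free}, meaning that nobody would rather have the dates of another group.
Since every changeover is a nuisance, she also wants as few of them as possible.

If every household is a single person, a theorem of Segal-Halevi and Suksompong~\cite{SS21} says that five changeovers are enough.
Now suppose that three of the households are couples.
Two partners need not have the same taste, but they will not agree to travel separately.
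How much does this cost the secretary?
A classical method that makes almost everybody indifferent allows for 310 changeovers, and for more if the club grows.

In this paper, we show that when the members value time additively, 24 changeovers always suffice, while 20 may be necessary.
The same two numbers would hold for six groups of a thousand households, three of which are couples.
In general, the cost is governed by the number of groups and by the number of players who are tied to somebody else.

\section{Cake Cutting.}

The resource to be divided is traditionally called a \emph{cake} and is represented by the interval $[0,1]$.
Write $[m]=\{1,\dots,m\}$.
An \emph{$m$-partition} of an interval is a step function $X$ from the interval to $[m]$, where we identify functions that differ at finitely many points.
Its $j$th \emph{bundle} is $X_j=X^{-1}(j)$.
We write $|X_j|$ for the length of this bundle, and call the bundle \emph{empty} if $|X_j|=0$.
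A \emph{cut} is an interior point at which $X$ jumps.

The distance between two partitions is the length of the set on which they differ.
For each $c$, the $m$-partitions with at most $c$ cuts form a compact metric space, since they are the continuous image of finitely many simplices.
On this space, $X\mapsto\nu(X_j)$ is continuous for every finite nonatomic signed Borel measure $\nu$.

In each $m$-partition of the cake, each player \emph{prefers} one or more bundles.
We will refer to the following conditions.
\begin{enumerate}
\item \emph{Hungry players.} Every preferred bundle has positive length.
\item \emph{Closed preference sets.} For every $c$ and $j$, the partitions with at most $c$ cuts in which a given player prefers bundle $j$ form a closed set.
\item \emph{Label-blind preferences.} Renumbering the bundles does not change which parts of the cake a player prefers.
\end{enumerate}
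Player $i$ has an \emph{additive valuation} if there is a nonatomic Borel probability measure $v_i$ on the cake such that the player prefers exactly the bundles of largest $v_i$-measure.
Additive valuations satisfy all three conditions.

Two known theorems mark the ends of the range that we will study.
The first extends the envy-free division theorem of Stromquist~\cite{Stromquist80}, Woodall~\cite{Woodall80}, and Su~\cite{Su99} to groups that can be formed at will.

\begin{theorem}[\cite{SS21}]
\label{thm:SS}
Let $k_1,\dots,k_m$ be positive integers with sum $n$.
Given $n$ hungry players with closed preference sets, one can cut the cake into $m$ intervals and send $k_j$ players to the $j$th interval, for each $j$, so that all players prefer the interval they are sent to.
\end{theorem}

The second is Alon's necklace splitting theorem.

\begin{theorem}[\cite{Alon87}]
\label{thm:alon}
For any $n$ additive valuations, there is an $m$-partition with at most $n(m-1)$ cuts in which every bundle has value $1/m$ in every valuation.
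\end{theorem}

Segal-Halevi and Nitzan~\cite{SN19} asked how many cuts an envy-free division requires when $n$ players with additive valuations belong to $m$ groups that are fixed in advance.
They observed that $(n-1)(m-1)$ cuts suffice: apply Theorem~\ref{thm:alon} to all players but one, and let the remaining player choose for his or her group.
They also showed that $n-1$ cuts may be needed, and left the gap open.

\section{Our Results.}
\label{sec:results}

We now describe a model that contains both free and fixed groups.
There are $n$ players, divided into $q$ nonempty \emph{households}.
We are given $m\geq2$ positive integers $k_1,\dots,k_m$ with sum $q$.
An \emph{outcome} consists of an $m$-partition of the cake and an assignment of the households to $m$ groups, with $k_j$ households in group $j$.
It is \emph{envy-free} if, for each $j$, every player in group $j$ prefers bundle $j$.
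We say that the sizes are \emph{balanced} if any two of the $k_j$ differ by at most one.
Throughout, we put
\[
d:=n-q+1,
\]
and we let $s(m)$ be the number of ones in the binary expansion of $m$, so that $s(m)\leq 1+\log_2m$.
In the lodge example, $n=63$, $q=60$, $d=4$, $m=6$, and $s(m)=2$.

A tempting plan is to appoint a \emph{head} of each household, make the other $d-1$ players indifferent among all bundles, and then satisfy the heads.
However, the two goals can conflict.
Suppose that the cake is tiled by many short intervals of equal length, each liked by one head who likes nothing else.
Unless there are many cuts, a group containing two thirds of the households must receive about two thirds of the cake, so a player who cares only about length cannot be indifferent.
Even for balanced sizes, the topological theorem that carries out this plan~\cite{JPZ21} requires $m$ to be a prime power.

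Our main theorem applies to every number of groups and to all sizes.

\begin{theorem}
\label{thm:main}
Fix the households and the sizes $k_1,\dots,k_m$.
Let $c$ be the least integer such that, for all additive valuations of the players, there is an envy-free outcome with at most $c$ cuts.
\begin{enumerate}
\item[(a)] We have $d(m-1)\leq c\leq 2d(m-1)-1$.
\item[(b)] If the sizes are balanced, then $c\leq d(m+s(m)-2)$.
\item[(c)] If the sizes are balanced and $m$ is a prime power, or if $m=2$ and the sizes are arbitrary, then $c=d(m-1)$.
\end{enumerate}
\end{theorem}

Fixed groups are the case $q=m$ and $k_1=\dots=k_m=1$.
Whatever the numbers of players in the fixed groups, the answer to the question of Segal-Halevi and Nitzan therefore satisfies
\[
(n-m+1)(m-1)\;\leq\; c\;\leq\;(n-m+1)(m-1+\log_2m),
\]
with equality on the left when $m$ is a prime power.
For instance, $m$ couples need $m^2+O(m\log m)$ cuts in the worst case, whereas the earlier bounds were $2m-1$ and $(2m-1)(m-1)$.
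At the other end, when $q=n$, Theorem~\ref{thm:SS} shows that the lower bound in (a) is exact.

Instead of making the other members of a household indifferent, we will make them \emph{agree with their head} about the value of every bundle.
The difference of two valuations is a signed measure of total mass zero, so this requirement does not prescribe how large the bundles are.
The following theorem says that such requirements can be added to Theorem~\ref{thm:SS} at a linear cost in cuts.

\begin{theorem}
\label{thm:neutral}
Let $m\geq2$ and $d\geq1$, and let $\nu_1,\dots,\nu_{d-1}$ be finite nonatomic signed Borel measures on the cake, each of total mass zero.
Call a partition \emph{neutral} if each of these measures is zero on each bundle.
Let $k_1,\dots,k_m$ be positive integers with sum $q$.
For any $q$ hungry players with closed preference sets, there is a neutral $m$-partition and an assignment of the players to bundles that they prefer, with $k_j$ players assigned to bundle $j$, such that the number of cuts is at most
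\begin{enumerate}
\item[(a)] $2d(m-1)-1$;
\item[(b)] $d(m+s(m)-2)$, if the sizes are balanced and the preferences are label-blind;
\item[(c)] $d(m-1)$, if the assumptions of (b) hold and $m$ is a prime power.
\end{enumerate}
\end{theorem}

Let us say which parts have precedents.
Theorem~\ref{thm:neutral}(c) is essentially the constrained necklace splitting theorem of Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite[Theorem~6.9]{JPZ21}, combined with the passage to balanced groups used by Igarashi and Meunier~\cite{IM21}.
We include its short proof for completeness.
Dupr\'e la Tour~\cite{Dupre26} applied the results of~\cite{JPZ21}, with one representative per group, to the division of indivisible goods among fixed groups.
He also derived lower bounds in that setting from partners with complementary valuations, and our lower bound adapts this idea to a cake and to households of any size.

Our main contribution is parts (a) and (b), which need no arithmetic assumption on $m$.
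Earlier ways around the prime-power restriction incur a loss.
In~\cite{Dupre26} the loss grows with the number of goods.
In the work of Kawase, Roy, and Sanpui~\cite{KRS26} on envy-free bundles of equal length, the bound rises from $2m-2$ to $O(m^{1.525})$.\footnote{Theorem~\ref{thm:neutral} does not settle their problem, since length does not have total mass zero.}
We know of no earlier bound for households that is independent of the number of single players and covers unbalanced sizes, or an $m$ that is not a prime power.

The next section constructs a suitable family of neutral partitions.
Section~\ref{sec:groups} uses it to prove both theorems.

\section{Folding the Cake.}
\label{sec:fold}

The classical proofs of envy-free division rely on the fact that the contiguous partitions form a simplex, with the partitions having an empty bundle on its boundary.
We need a replacement for this simplex that consists of neutral partitions.
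A theorem of Stromquist and Woodall~\cite{SW85} supplies neutral bundles of any desired length, but it supplies them one at a time, and a fixed-point argument needs a family that hangs together.

Our plan is to lay many copies of the cake in a row.
A contiguous partition of this long cake is neutral up to an error that does not depend on the number of copies.
We then lay the second half on top of the first and keep one layer at each point.
This operation, which we call a \emph{fold}, will halve the error and the number of old cuts, at the price of a fixed number of new cuts.
Repeated halving as a way to control the number of cuts goes back to Stromquist and Woodall.
The difficulty here is to fold a whole family of partitions at once.

We use \v{C}ech cohomology of compact metrizable pairs, with coefficients in $\mathbb{Z}/2$.
Besides the usual axioms and products, we need strong excision, continuity under decreasing intersections, the K\"unneth formula, the Gysin sequence of a double cover, and the Steenrod squares; see~\cite{Bredon72,Spanier66}.

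Fix $r\geq0$.
Let $\Delta\subseteq\mathbb{R}^{r+1}$ be the standard $r$-simplex, let $\partial\Delta$ be the set of its points with a zero coordinate, and let $\omega$ generate $H^r(\Delta,\partial\Delta)$.
For an $(r+1)$-partition $X$ of $[0,T]$, put $\ell(X):=(|X_1|,\dots,|X_{r+1}|)/T\in\Delta$.
If $K$ is a compact set of such partitions, let $\partial K$ consist of those having an empty bundle, and put
\[
\beta_K:=\ell^*\omega\in H^r(K,\partial K).
\]
We call $K$ \emph{essential} if $\beta_K\neq0$.
Three facts will be used repeatedly.
\begin{itemize}
\item[(E1)] Let $(Z,A)$ be a compact pair. If continuous maps $f,f':Z\to\Delta$ have a common zero coordinate at each point of $A$, then $f^*\omega=f'^*\omega$ in $H^r(Z,A)$. Indeed, the straight-line homotopy keeps $A$ in $\partial\Delta$.
\item[(E2)] If $f:(Z,A)\to(\Delta,\partial\Delta)$ satisfies $f^*\omega\neq0$, then $f$ takes every value in $\Delta\setminus\partial\Delta$. Otherwise, radial projection from a missed point would deform $f$ into $\partial\Delta$.
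\item[(E3)] A compact set containing an essential set is essential, by naturality. The intersection of a decreasing sequence of essential sets is essential, by continuity.
\end{itemize}

The first lemma is the standard Euler class argument behind parametrized Borsuk--Ulam theorems; compare~\cite{CS18,Dold88}.
We use the same letter for a cohomology class and its pullbacks.

\begin{lemma}
\label{lem:euler}
Let $K$ be essential.
Let a finite group $G$ act freely and simplicially on a finite complex $E$, and orthogonally on a Euclidean space $V$.
Let $e\in H^*(E/G)$ be the top Stiefel--Whitney class of the vector bundle $(E\times V)/G$.
Suppose that $g:K\times E\to V$ is continuous and is equivariant in its second variable.
Put $Z:=g^{-1}(0)$ and $\partial Z:=Z\cap(\partial K\times E)$.
If $u\in H^*(E/G)$ satisfies $ue\neq0$, then $\beta_Ku\neq0$ in $H^*(Z/G,\partial Z/G)$.
\end{lemma}

\begin{proof}
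Put $M:=K\times(E/G)$ and $A:=\partial K\times(E/G)$.
For $\varepsilon>0$, let $M_1$ and $M_2$ be the closed subsets of $M$ defined by $\|g\|\leq\varepsilon$ and $\|g\|\geq\varepsilon$, respectively.
If the conclusion fails, then by continuity $\beta_Ku$ vanishes on $(M_1,M_1\cap A)$ for some $\varepsilon$.
By excision and exactness, $\beta_Ku$ then comes from $H^*(M,M_1\cup A)$.
Over $M_2$ the map $g$ gives a nowhere-zero section of the vector bundle, so $e$ comes from $H^*(M,M_2)$.
Hence the product $\beta_Kue\in H^*(M,A)$ comes from $H^*(M,M)=0$.
This contradicts the K\"unneth formula, since $\beta_K\neq0$ and $ue\neq0$.
\end{proof}

For the antipodal action on a sphere, Lemma~\ref{lem:euler} provides a good family of \emph{unordered} pairs of solutions $\{x,-x\}$; see also~\cite{SSST11}.
In a fold we must decide which layer to keep, so we need the solutions themselves.
The next lemma shows that $r-1$ additional dimensions pay for this.

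\begin{lemma}
\label{lem:ordered}
Let $r,h\geq1$, let $K$ be an essential set of $(r+1)$-partitions, and let $g:K\times S^{h+r-1}\to\mathbb{R}^h$ be continuous, with $g(X,-x)=-g(X,x)$.
Define $Z$ and $\partial Z$ as in Lemma~\ref{lem:euler}.
Then $\beta_K$ pulls back to a nonzero class in $H^r(Z,\partial Z)$.
\end{lemma}

\begin{proof}
Let $(\bar Z,\partial\bar Z)$ be the quotient of $(Z,\partial Z)$ by $(X,x)\mapsto(X,-x)$.
Let $w\in H^1(\bar Z)$ be the class of this double cover; it is pulled back from the generator of $H^1(\mathbb{RP}^{h+r-1})$.
Let $b\in H^r(\bar Z,\partial\bar Z)$ be the pullback of $\beta_K$.
Lemma~\ref{lem:euler}, with $e=w^h$ and $u=w^{r-1}$, gives
\begin{equation}
\label{eq:nonzero}
w^{r-1}b\neq0.
\end{equation}

Since $b$ is a pullback of $\omega$, it has two further properties.
First, $\Sq^ib=0$ for $i\geq1$, because $(\Delta,\partial\Delta)$ has no cohomology above degree $r$.
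Second, $b$ maps to zero in the absolute group $H^r(\bar Z)$, because $H^r(\Delta)=0$.
The product of $b$ with a relative class depends only on this image, so $by=0$ for every $y\in H^*(\bar Z,\partial\bar Z)$.

Suppose that $b$ pulls back to zero on $(Z,\partial Z)$.
The Gysin sequence
\[
H^{r-1}(\bar Z,\partial\bar Z)\xrightarrow{\ \cdot w\ }H^r(\bar Z,\partial\bar Z)\longrightarrow H^r(Z,\partial Z)
\]
shows that $b=wy$ for a relative class $y$ of degree $r-1$.
For $i\geq1$, the Cartan formula gives
\[
0=\Sq^i(wy)=w\Sq^iy+w^2\Sq^{i-1}y.
\]
By induction, $w\Sq^iy=w^ib$ for all $i\geq0$.
Since $\Sq^{r-1}y=y^2$, we obtain $w^{r-1}b=wy^2=by=0$, contradicting~\eqref{eq:nonzero}.
\end{proof}

Now let $\nu=(\nu_1,\dots,\nu_{d-1})$ be as in Theorem~\ref{thm:neutral}, and repeat it with period $1$ along the real line.
For integers $T\geq1$ and $R\geq0$ and a real $\delta\geq0$, let $K(T,R,\delta)$ be the compact set of $(r+1)$-partitions $X$ of $[0,T]$ that have at most $R$ cuts and satisfy $\|\nu(X_j)\|\leq\delta$ for all $j$.

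\begin{lemma}
\label{lem:fold}
Let $r\geq1$ and $N:=dr$.
If $K(2T,R,\delta)$ is essential, then so is $K(T,\lfloor R/2\rfloor+N,\delta/2)$.
\end{lemma}

\begin{proof}
Put $K:=K(2T,R,\delta)$.
A point $x=(x_0,\dots,x_N)\in S^N$ divides $[0,T]$, at $N$ division points, into consecutive intervals of lengths $Tx_0^2,\dots,Tx_N^2$.
For $X\in K$, define a partition $X^x$ of $[0,T]$ by setting, for $y$ in the interval with index $i$,
\[
X^x(y):=\begin{cases}X(y)&\text{if }x_i>0,\\X(y+T)&\text{if }x_i<0.\end{cases}
\]
This partition depends continuously on $(X,x)$ and has at most $R+N$ cuts.
Since $X^{-x}$ keeps exactly what $X^x$ discards, and since $T$ is a period of $\nu$,
\begin{equation}
\label{eq:sum}
\nu(X^x_j)+\nu(X^{-x}_j)=\nu(X_j)\qquad\text{for all }j.
\end{equation}

We also want to share the old cuts equally between $X^x$ and $X^{-x}$.
The number of cuts is not a continuous function, so we use a substitute.
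For a partition $Y$ of $[0,U]$ with $U\geq1$, and for $0<\eta<1$, put
\[
\gamma_\eta(Y):=\frac1\eta\,\bigl|\{y\in[0,U-\eta]:Y(y)\neq Y(y+\eta)\}\bigr|.
\]
This is continuous in $Y$.
It is at most the number of cuts of $Y$, with equality for all sufficiently small $\eta$.
Moreover $\gamma_\eta\leq\gamma_{\eta/2}$, because $Y(y)\neq Y(y+\eta)$ implies that one of these two values differs from $Y(y+\eta/2)$.
Finally,
\begin{equation}
\label{eq:cuts}
\gamma_\eta(X^x)+\gamma_\eta(X^{-x})\leq\gamma_\eta(X)+2N\leq R+2N.
\end{equation}
To see the first inequality, suppose that $[y,y+\eta]\subseteq[0,T]$ contains no division point.
Then one of the two terms on the left compares $X(y)$ with $X(y+\eta)$, and the other compares $X(y+T)$ with $X(y+T+\eta)$.
These comparisons all occur in $\gamma_\eta(X)$, and none is used twice.
The remaining values of $y$ have total length at most $N\eta$, so they contribute at most $N$ to each term.

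Fix $\eta$, and let $g(X,x)$ have the coordinates
\[
\nu(X^x_j)-\nu(X^{-x}_j)\quad(j=1,\dots,r)
\qquad\text{and}\qquad
\gamma_\eta(X^x)-\gamma_\eta(X^{-x}).
\]
This map is continuous and is odd in $x$.
It has $h=(d-1)r+1$ real coordinates, and $h+r-1=N$.
By Lemma~\ref{lem:ordered}, the class $\beta_K$ pulls back nontrivially to its zero set $(Z,\partial Z)$.

Let $(X,x)\in Z$.
The equality $\nu(X^x_j)=\nu(X^{-x}_j)$ holds for $j=r+1$ too, since both sides sum over $j$ to $\nu([0,T])$.
By \eqref{eq:sum} and~\eqref{eq:cuts}, the partition $X^x$ belongs to the compact set
\[
K_\eta:=\{Y\in K(T,R+N,\delta/2):\gamma_\eta(Y)\leq R/2+N\}.
\]
If $X_j$ is empty, then so is $X^x_j$.
Hence $(X,x)\mapsto X^x$ maps $(Z,\partial Z)$ to $(K_\eta,\partial K_\eta)$, and by (E1) it pulls $\beta_{K_\eta}$ back to the same class as the projection pulls back $\beta_K$.
That class is nonzero, so $K_\eta$ is essential.

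As $\eta$ runs through $1/2,1/4,1/8,\dots$, the sets $K_\eta$ decrease.
Their intersection consists of the members of $K(T,R+N,\delta/2)$ with at most $R/2+N$ cuts.
The lemma now follows from (E3).
\end{proof}

\begin{proposition}
\label{prop:family}
For every $r\geq1$, the neutral $(r+1)$-partitions of the cake with at most $2dr-1$ cuts form an essential set.
\end{proposition}

\begin{proof}
Put $N:=dr$ and $R:=2N-1$.
Then $R\geq r$ and $\lfloor R/2\rfloor+N=R$.
Since $\nu$ is zero on every interval of length $1$, there is a constant $B$ such that $\|\nu(I)\|\leq B$ for all bounded intervals $I$.

For $L\geq0$, consider the partitions of $[0,2^L]$ into $r+1$ possibly empty intervals, numbered from left to right.
The map $\ell$ identifies this set with $\Delta$, so it is essential.
It is contained in $K(2^L,R,B)$, which is therefore essential as well.
Applying Lemma~\ref{lem:fold} $L$ times shows that $K(1,R,2^{-L}B)$ is essential.
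These sets decrease to $K(1,R,0)$ as $L$ grows, and (E3) completes the proof.
\end{proof}

\section{Forming the Groups.}
\label{sec:groups}

To bring in the players, we add up continuous versions of their preferences and round at the end.
This device is due to Gale~\cite{Gale84}, and was used for cake cutting in~\cite{Asada18,IM21,JPZ21}.

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
Let $P$ be the compact space of $m$-partitions of the cake with at most the claimed number of cuts.
Let $C_{ij}\subseteq P$ be the closed set on which player $i$ prefers bundle $j$.
It is nonempty, since it contains the partition in which bundle $j$ is the whole cake.
For $\varepsilon>0$ and $X\in P$, put
\[
\varphi_{ij}(X):=\frac{|X_j|\max\{0,\varepsilon-\dist(X,C_{ij})\}}{\sum_{j'\in[m]}|X_{j'}|\max\{0,\varepsilon-\dist(X,C_{ij'})\}},
\qquad
\Phi_j(X):=\sum_{i\in[q]}\varphi_{ij}(X).
\]
The denominator is positive because player $i$ prefers some nonempty bundle.
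Thus the functions $\Phi_j$ are continuous and nonnegative, they sum to $q$, and $\Phi_j(X)=0$ whenever $X_j$ is empty.
If the preferences are label-blind, then renumbering the bundles renumbers the values $\Phi_j(X)$ in the same way.

Put $\tau_j:=k_j$ in part (a), and $\tau_j:=q/m$ in parts (b) and (c).
We will show that for every $\varepsilon>0$,
\begin{equation}
\label{eq:claim}
\text{some neutral $X\in P$ satisfies $\Phi_j(X)=\tau_j$ for all $j$.}
\end{equation}

Let us first see why this is enough.
Along a suitable sequence $\varepsilon\to0$, these partitions converge to a neutral partition $X\in P$, and their matrices $(\varphi_{ij})$ converge to a nonnegative matrix $(p_{ij})$ with row sums $1$ and column sums $\tau_j$.
Since the sets $C_{ij}$ are closed, $p_{ij}>0$ implies $X\in C_{ij}$.
By the integrality theorem for network flows, each player $i$ can be assigned a bundle $j$ with $p_{ij}>0$ so that bundle $j$ receives $\lfloor\tau_j\rfloor$ or $\lceil\tau_j\rceil$ players.
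In part (a) we are done.
In parts (b) and (c), the resulting sizes are balanced and sum to $q$, so they are a permutation of $k_1,\dots,k_m$, and we renumber the bundles.

\medskip
\noindent\emph{Part (a).}
Let $K\subseteq P$ be the essential set of Proposition~\ref{prop:family} for $r=m-1$.
By (E1), the map $\Phi/q:K\to\Delta$ pulls $\omega$ back to $\beta_K\neq0$.
By (E2), it takes the value $(k_1,\dots,k_m)/q$.
This proves~\eqref{eq:claim}.

\medskip
\noindent\emph{Part (b).}
We use folding only to produce $s:=s(m)$ large parts, and subdivide these parts by a cheaper symmetric argument.
Let $K$ be the set of neutral $s$-partitions with at most $2d(s-1)$ cuts, and take $r=s-1$.
The set $K$ is essential: this follows from Proposition~\ref{prop:family} and (E3) if $s\geq2$, while for $s=1$ it is a point and $\partial K$ is empty.

Write $m=m_1+\dots+m_s$, where each $m_a$ is a power of two.
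Let $G_a$ be the group of order $m_a$ that is a product of copies of $\mathbb{Z}/2$, and identify $[m]$ with the disjoint union of $G_1,\dots,G_s$.
Put $N_a:=d(m_a-1)$, and let $E_a$ be the join of $N_a+1$ copies of the finite set $G_a$.
This complex is $(N_a-1)$-connected, and $G_a$ acts freely on it by translation.
A point of $E_a$ is a formal convex combination $t_0g_0\oplus\dots\oplus t_{N_a}g_{N_a}$.
It determines a step function $W^a:[0,1]\to G_a$ that takes the values $g_0,\dots,g_{N_a}$ on consecutive intervals of lengths $t_0,\dots,t_{N_a}$.

Let $V_a$ be the space of $d$-tuples of real functions on $G_a$, each with sum zero.
It has dimension $N_a$, and as a representation of $G_a$ it consists of $d$ copies of each nontrivial character.
Over the classifying space $BG_a$, its top Stiefel--Whitney class is therefore the $d$th power of the product of all nonzero elements of $H^1(BG_a)$.
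This is nonzero, since $H^*(BG_a)$ is a polynomial ring.
Its image $e_a\in H^{N_a}(E_a/G_a)$ is also nonzero, because the connectivity of $E_a$ makes $H^{N_a}(BG_a)\to H^{N_a}(E_a/G_a)$ injective.
(If $m_a=1$, then $E_a$ is a point and $e_a=1$.)
Put $G:=\prod_aG_a$, $E:=\prod_aE_a$, and $V:=\bigoplus_aV_a$.
The class $e$ of Lemma~\ref{lem:euler} is $e_1\times\dots\times e_s$, which is nonzero by the K\"unneth formula.

Given $Y\in K$ and a point of $E$, define an $m$-partition $X$ by $X(y):=W^a(y)$ for $y\in Y_a$.
It depends continuously on the data, and its number of cuts is at most
\[
2d(s-1)+\sum_{a=1}^sd(m_a-1)=d(m+s-2),
\]
so $X\in P$.
For each $a$, take the $d$ functions
\[
j\mapsto\Phi_j(X),\quad j\mapsto\nu_1(X_j),\quad\dots,\quad j\mapsto\nu_{d-1}(X_j)\qquad(j\in G_a),
\]
and subtract from each its average over $G_a$.
This defines an equivariant map $g:K\times E\to V$.
Let $Z$ be its zero set.
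At a point of $Z$, the value $\Phi_j(X)$ is the same for all $j\in G_a$.
Also $\nu(X_j)=\nu(Y_a)/m_a=0$ for $j\in G_a$, so $X$ is neutral.

It remains to give each large part the right total demand.
The functions $\Psi_a:=\frac1q\sum_{j\in G_a}\Phi_j(X)$ are invariant under $G$, so they define a map $\Psi:Z/G\to\Delta$.
If $Y_a$ is empty, then $\Psi_a=0$.
By (E1), $\Psi^*\omega$ is the pullback of $\beta_K$ to $(Z/G,\partial Z/G)$, which is nonzero by Lemma~\ref{lem:euler} with $u=1$.
By (E2), there is a point of $Z$ at which $\Psi_a=m_a/m$ for all $a$.
At this point $\Phi_j(X)=q/m$ for all $j$, proving~\eqref{eq:claim}.

\medskip
\noindent\emph{Part (c).}
We use the following theorem of Volovikov~\cite{Volovikov96}.
Let $p$ be prime, let $G=(\mathbb{Z}/p)^t$ act freely on an $(N-1)$-connected finite complex $E$, and let $V$ be an $N$-dimensional real representation of $G$ with no nonzero fixed vector.
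Then every continuous equivariant map $E\to V$ has a zero.

If $m=p^t$, carry out the construction of $E$, $V$, and $g$ from part (b) with the whole cake as the only large part and with $G=(\mathbb{Z}/p)^t$.
Volovikov's theorem applies with $N=d(m-1)$, and a zero of $g$ satisfies~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a head in each household.
Number the other players $1,\dots,d-1$, and write $i^*$ for the head of the household of player $i$.

\medskip
\noindent\emph{Upper bounds.}
Apply Theorem~\ref{thm:neutral} to the $q$ heads and the signed measures $\nu_i:=v_i-v_{i^*}$.
In a neutral partition, each player gives every bundle the same value as his or her head does.
Letting each household follow its head thus gives an envy-free outcome.
This proves all the upper bounds except the one for $m=2$ with arbitrary sizes, which we treat last.

\medskip
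\noindent\emph{Lower bound.}
Divide the cake into intervals $I_0,\dots,I_{d-1}$ of equal length.
For $i=1,\dots,d-1$, let $S_i:=I_i$.
For a head $i$, let $S_i$ be the cake with the intervals of the other members of the household removed; this set contains $I_0$.
Give each player $i$ the uniform probability measure on $S_i$.
The sets of the members of any one household partition the cake.

In an envy-free outcome, each player $i$ in group $j$ satisfies
\begin{equation}
\label{eq:lower}
|X_j\cap S_i|\geq|X_{j'}\cap S_i|\qquad\text{for all }j'\in[m].
\end{equation}
Summing over a household in group $j$ gives $|X_j|\geq|X_{j'}|$.
Every group contains a household, so all bundles have length $1/m$, and every inequality~\eqref{eq:lower} is an equality.
Hence each bundle contains exactly a $1/m$ share of each of $I_1,\dots,I_{d-1}$, and consequently also of $I_0$.
Each of these $d$ intervals must then have at least $m-1$ cuts in its interior.

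\medskip
\noindent\emph{Two groups.}
Let $m=2$.
We show that $d$ cuts suffice by preparing the cake for the marking protocol of~\cite{SS21}.
Assume first that every player gives positive value to every interval of positive length.

For $x\in S^{d-1}$, divide the cake into consecutive intervals of lengths $x_1^2,\dots,x_d^2$, and let $A_x$ be the union of those with $x_i>0$.
For $\lambda\in[0,1]$, let $A_x(\lambda)$ be the set of length $\lambda$ that has the form $A_x\cup[0,t]$ or $A_x\setminus[0,t]$.
Up to finitely many points, this set is unique, it grows with $\lambda$, and its complement is $A_{-x}(1-\lambda)$.
The set and its complement form a partition with at most $d$ cuts.
This partition is continuous in $(x,\lambda)$, because applying the same operation with the same $t$ to $A_x$ and $A_{x'}$, and then correcting the length, shows that
\[
|A_x(\lambda)\mathbin{\triangle}A_{x'}(\lambda')|\leq2|A_x\mathbin{\triangle}A_{x'}|+|\lambda-\lambda'|.
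\]

The function $\lambda\mapsto v_i(A_x(\lambda))$ increases strictly from $0$ to $1$.
So it equals $1/2$ at a unique \emph{mark} $\theta_i(x)$, which is continuous in $x$ and satisfies $\theta_i(-x)=1-\theta_i(x)$.
The $d-1$ functions $\theta_i-\theta_{i^*}$ are therefore odd, and the Borsuk--Ulam theorem gives a common zero $x$.
For this $x$, the members of each household share the same mark.
Let $\lambda$ be the $k_1$th smallest of the $q$ household marks.
Give $A_x(\lambda)$ to $k_1$ households with the smallest marks, and give the rest of the cake to the others.
This outcome is envy-free.

For general valuations, apply this argument to $(1-\varepsilon)v_i+\varepsilon|\cdot|$ and let $\varepsilon\to0$.
Along a subsequence, the assignment of the households is constant and the partitions converge.
The limit is an envy-free outcome with at most $d$ cuts.
\end{proof}

\section{Concluding Remarks.}

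Theorem~\ref{thm:SS} holds for general preferences, so one may ask whether Theorem~\ref{thm:main} really needs additivity.
Our proof of part (a) uses it only for players who share a household; single players need only be hungry and have closed preference sets.
For balanced sizes and a prime power $m$, conditions 1--3 are enough for everybody.
Indeed, one can define $\varphi_{ij}$ for all $n$ players and replace $\nu_i(X_j)$ by $\varphi_{ij}(X)-\varphi_{i^*j}(X)$ in the proof of Theorem~\ref{thm:neutral}(c).
Each player then has the same row as his or her head in the limiting matrix.
For all other $m$, however, some assumption beyond conditions 1--3 is indispensable.

\begin{proposition}
Suppose that $m\geq2$ is not a prime power and that $d\geq3$.
For any households, any sizes, and any integer $c\geq m-1$, there are preferences satisfying conditions 1--3 for which no envy-free outcome has at most $c$ cuts.
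\end{proposition}

\begin{proof}
Let $Q$ be the compact space of $m$-partitions with at most $c$ cuts and with bundles of equal length.
The symmetric group $\Sigma_m$ acts freely on $Q$, so a partition of unity gives an equivariant map from $Q$ to a finite join of copies of $\Sigma_m$.
Avvakumov, Karasev, and Skopenkov~\cite{AKS23} proved that, when $m$ is not a prime power, every finite complex with a free simplicial action of $\Sigma_m$ maps equivariantly to $(\mathbb{R}^2)^m$ with the diagonal $\{(z,\dots,z)\}$ removed.
We thus obtain continuous equivariant maps $f^1,f^2:Q\to\mathbb{R}^m$ such that, at each point of $Q$, at least one of them is a nonconstant vector.
After scaling, applying the Tietze extension theorem, and averaging over $\Sigma_m$, we may assume that they are continuous and equivariant on all $m$-partitions, with coordinates in $[-1/3,1/3]$.

Let each player prefer the bundles of highest score, defined as follows.
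For $i=1,2$, the non-head player $i$ gives bundle $j$ the score $|X_j|(1+f^i_j(X))$.
The head of a household $H$ gives it the score $|X_j|(1-\sum_{i\in H\cap\{1,2\}}f^i_j(X))$.
All other players give it the score $|X_j|$.
These preferences satisfy conditions 1--3, and the average score of bundle $j$ within any household is $|X_j|$.
As in the proof of the lower bound, an envy-free outcome must have bundles of equal length and leave every player indifferent.
If it had at most $c$ cuts, its partition $X$ would lie in $Q$, with both $f^1(X)$ and $f^2(X)$ constant, which is impossible.
\end{proof}

We have counted the size of a group in households, as is natural for rooms in a lodge.
If positive numbers of \emph{players} are prescribed instead, they may be unattainable; couples cannot fill a group of five.
Still, $2d(m-1)-1$ cuts suffice for an envy-free outcome in which each group misses its target by less than the size of the largest household.
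To see this, weight each head by the size of his or her household in the definition of $\Phi$, and argue as in part (a).
Sort the households by decreasing size, and round the matrix $(p_{ij})$ so that every initial partial sum of every column changes by less than $1$.
This is again a network flow problem, and summation by parts gives the stated error.

Finally, we have not determined the exact number of cuts in every case.
For six balanced groups, Theorem~\ref{thm:main} places it between $5d$ and $6d$, and for three or more unbalanced groups a factor of two remains.
We do not know whether $d(m-1)$ cuts always suffice for additive valuations.

\end{document}
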